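# Measuring the Entropy of Gaussian Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many copies of an unknown Gaussian state on $m\ge2$ modes are needed to estimate its entropy to additive error $\varepsilon\le1$ when collective measurements are allowed. The answer is the same for fermions and bosons, and for bosons it requires no bound on energy, temperature or squeezing. The von Neumann entropy has copy complexity
$$\Theta\!\left(\frac{m^2}{\varepsilon\log^2m}+\frac m{\varepsilon^2}\right).$$
The Rényi entropy of a fixed order $\alpha>0$ has copy complexity $\Theta\big(m^{1+1/\alpha}/(\varepsilon^{1/\alpha}\log^2m)+m/\varepsilon^2\big)$ for non-integral $\alpha$, and $\Theta(m/\varepsilon^2)$ for integral $\alpha\ge2$. For fermions, the von Neumann entropy per mode can be estimated to a small fixed accuracy $\gamma$ from $m^{1-\Theta(\sqrt\gamma)}$ copies when $m$ is large, and this is optimal.

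The bosonic estimators are functions of a Young diagram, obtained by measuring an action of the orthogonal group on the copies. We prove that their variance equals that of a linear eigenvalue statistic of an explicit non-Hermitian random matrix.

## 1 Introduction

The von Neumann and Rényi entropies of a state $\rho$ are
$$S_1(\rho)=-\operatorname{tr}(\rho\log\rho),\qquad S_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{tr}(\rho^\alpha)\quad(\alpha>0,\ \alpha\ne1).$$
They quantify noise and, for a part of a pure state, entanglement. Acharya, Issa, Shende and Wagner [AISW17] asked how many copies of $\rho$ it takes to measure them, and when this is cheaper than learning $\rho$. For the von Neumann entropy of an arbitrary $d$-dimensional state, the answer is now known to be $d^{2-o(1)}$ at fixed accuracy [FOW26, Wan26, CGW26]. This is exponential in the size of the system, so entropy can be measured at scale only for states with some structure.

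Gaussian states are the basic structured family. They include the ground and thermal states of free fermions and of coupled oscillators, and the coherent, squeezed and thermal states of optics. A subsystem of a Gaussian state is Gaussian, so entanglement entropies and mutual informations in these systems are expressed through entropies of Gaussian states. An $m$-mode Gaussian state can be learned from a number of copies quadratic in $m$ [CFG+26]. To our knowledge, the copy complexity of its entropy has remained open. We determine it for every fixed order $\alpha$.

### 1.1 Quantum-Free Formulation

Our bosonic upper bounds solve the following classical problem. A vector $z\in[0,1)^m$ is unknown, and $n\ge2m$ is given. We observe one partition $\lambda$ with at most $m$ rows, drawn with probability
$$P_z(\lambda)=\frac{d_\lambda\,s_\lambda(z)}{H(z)},\qquad H(z)=\frac{\prod_{i\le j}(1-z_iz_j)}{\prod_i(1-z_i)^n}.\tag{1}$$
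Here $s_\lambda$ is the Schur polynomial, and $d_\lambda$ is the dimension of the irreducible representation of $O(n)$ indexed by $\lambda$. The task is to estimate the total entropy of $m$ geometric distributions with ratios $z_1,\dots,z_m$. The error must be uniform both near $z_j=0$, where the entropy may fail to be smooth, and near $z_j=1$, where it is unbounded.

### 1.2 Organization

Sections 1.3–1.5 describe the results, the techniques and earlier work. Sections 2 and 3 give definitions and tools. Section 4 proves the general upper bound. Section 5 treats integral orders, and Section 6 treats the von Neumann entropy and non-integral orders. Four technical lemmas are proved in the appendices.

### 1.3 Our Results

Fix the type of particle. Let $C(S_\alpha,m,\varepsilon)$ be the least $n\ge1$ such that some measurement on $n$ copies estimates $S_\alpha(\rho)$ to within $\pm\varepsilon$, with probability at least $2/3$, for every $m$-mode Gaussian state $\rho$.

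**Theorem 1.** *Fix $\alpha>0$. For fermions and for bosons, for all $m\ge2$ and $0<\varepsilon\le1$,*
$$C(S_\alpha,m,\varepsilon)=\begin{cases}\Theta\!\left(\dfrac m{\varepsilon^2}\right),&\alpha\in\{2,3,\dots\},\\[3mm]\Theta\!\left(\dfrac{m^{1+1/\alpha}}{\varepsilon^{1/\alpha}\log^2m}+\dfrac m{\varepsilon^2}\right),&\text{otherwise.}\end{cases}$$
*The hidden constants depend only on $\alpha$. For bosons, the formulas hold for every $\varepsilon>0$ once a term $m$ is added.*

**Integral $\alpha\ge2$.** The lower bound $\Omega(m/\varepsilon^2)$ holds even when the normal modes of the state are known, so not knowing them costs only a constant factor. For bosons our estimator is exactly unbiased (Theorem 3).

**von Neumann entropy, $\alpha=1$.** At fixed accuracy the complexity is $\Theta(m^2/\log^2m)$, which is below the cost of tomography. For fermions we find the optimal error at every sample size (Theorem 4). It follows that the entropy per mode can be measured with polynomially fewer copies than there are modes (Corollary 1).

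**Non-integral $\alpha$.** At fixed accuracy the exponent of $m$ is $1+1/\alpha$. This exceeds the exponent of tomography for $\alpha<1$ and tends to $1$ as $\alpha$ grows. By contrast, for unstructured states every non-integral $\alpha>1$ costs nearly as much as tomography [Wan26, CW26].

For $\varepsilon\le1$, the lower bounds use only states without squeezing or displacement and with mean occupation at most $1/3$ in each mode. Promising such an energy bound therefore saves at most a constant factor.

All results assume that the state is exactly Gaussian. We count copies only, and make no claim about circuit size or about measurements restricted to single copies.

### 1.4 Our Techniques

The entropy of a Gaussian state is a sum $\sum_jg(\theta_j)$ over its normal modes. Here $\pm\cos\theta_j$ (fermions) or $\pm\cosh\theta_j$ (bosons) are the eigenvalues of a matrix $M$ of second moments. We replace $g$ by a holomorphic approximation and estimate the new sum without bias.

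For fermions the approximation is a polynomial in $M$, and a quantum U-statistic estimates it. For bosons the eigenvalues are unbounded, and no polynomial approximates the entropy uniformly. We instead use the commutation of Gaussian unitaries with real interferometers that mix the copies. This gives the law (1), and from it unbiased estimators for functions holomorphic on a half-plane.

In both cases we relate the variance to the eigenvalues of
$$M+|M^2-I|^{1/4}\,X\,|M^2-I|^{1/4},$$
where $X$ is a non-Hermitian random matrix of norm about $\sqrt{m/n}$. For $n\ge m$, this perturbation keeps the angles within about $\sqrt{m/n}$ of the real axis, however large they are. That is the source of the uniformity in energy. It also lets us use approximations of bandwidth about $\sqrt{n/m}\,\log m$.

For the lower bound, we hide one mode among $m/2$ equally occupied ones by a random rotation. The observed state then depends only weakly on the high moments of the hidden occupation. The same background can hide each of the other $m/2$ modes in turn.

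### 1.5 Related Work

**Classical estimation.** Polynomial approximation for upper bounds and moment matching for lower bounds give the optimal rates for Shannon entropy [JVHW15, WY16]. We follow this general plan. The differential entropy of a normal distribution is studied in [CLZ15]. Estimating the spectrum of a covariance matrix from sublinearly many samples [KV17] is a classical relative of Corollary 1.

**Unstructured quantum states.** The distinction between integral and non-integral orders appears in [AISW17], where the integral case is solved by weak Schur sampling. Nearly optimal bounds for the other orders are in [Wan26, CW26]. The optimal rates for von Neumann entropy and for spectrum estimation are due to [CGW26] and [BST26], with lower bounds from [Wan26].

These papers are the closest to ours in method. Our fermionic estimator adapts their use of the quantum Hoeffding decomposition of [GB10]. Moment-matching priors are used in [Wan26], and second-moment calculations around a scalar state in [OW15, AISW17].

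**Gaussian states.** Optimal, energy-independent tomography is obtained in [CFG+26] from the representation theory of Gaussian unitaries. The preprint [arX26] gives lower bounds for fermionic entropy estimation, and estimators near the maximally mixed state. It leaves open the estimation of the entropy of an arbitrary Gaussian state to arbitrary accuracy, as well as the bosonic case. Theorem 1 settles both for collective measurements.

## 2 Gaussian States and Property Estimation

In formulas that cover both types of particle, **upper signs refer to bosons and lower signs to fermions**. The letters $c,C$ denote positive constants. They are absolute in Sections 3 and 4, and may depend on $\alpha$ elsewhere. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $n^{\underline j}$, $n^{\overline j}$ for falling and rising powers. Throughout,
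$$\ell=\log\big(1+\sqrt{m/n}\big).$$

Let $a_1,\dots,a_m$ be the annihilation operators, and put $\xi=(a_1,\dots,a_m,a_1^\dagger,\dots,a_m^\dagger)^T$. Define the involution $k\mapsto\bar k$ of $[2m]$ by $\xi_{\bar k}=\xi_k^\dagger$, and let $J$ be its permutation matrix. Put $\Sigma=\operatorname{diag}(I_m,\mp I_m)$.

The thermal state $\tau_\eta$ of one mode is diagonal in the number basis. Its distribution is geometric (bosons) or Bernoulli (fermions), with mean $\eta$. The Gaussian states are the states
$$\rho=U(\tau_{\eta_1}\otimes\cdots\otimes\tau_{\eta_m})U^\dagger,$$
where $U$ is a Gaussian unitary. Such a unitary acts linearly on $\xi$, up to a displacement in the bosonic case. Hence $S_\alpha(\rho)=\sum_jh_\alpha(\eta_j)$, where
$$h_\alpha(\eta)=\frac{\pm1}{\alpha-1}\log\big((1\pm\eta)^\alpha\mp\eta^\alpha\big),\qquad h_1(\eta)=-\eta\log\eta\pm(1\pm\eta)\log(1\pm\eta).$$

Put $x_j=1\pm2\eta_j$, and write $x_j=\cosh\theta_j$ for bosons and $x_j=\cos\theta_j$ for fermions. Then $S_\alpha(\rho)=\sum_jg(\theta_j)$, with
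$$g(\theta)=h_\alpha(\sinh^2(\theta/2))\ \text{ (bosons)},\qquad g(\theta)=h_\alpha(\sin^2(\theta/2))\ \text{ (fermions)}.$$

For a centered state, the matrix $2\langle\xi\xi^\dagger\rangle\Sigma-I$ is similar to
$$M=\operatorname{diag}(x_1,\dots,x_m,-x_1,\dots,-x_m),$$
and it equals $M$ when $U=I$.

An estimator is a measurement on $\rho^{\otimes n}$ with a real outcome.

## 3 Preliminaries

### 3.1 Quantum U-Statistics

Let $Y_u$ be finitely many operators on one copy, with means $y_u$ and covariances $\kappa(u,v)=\langle(Y_u-y_u)^\dagger(Y_v-y_v)\rangle$. For a polynomial $\Phi$ of degree at most $n$, define $T_\Phi$ by replacing each monomial with indices $u_1,\dots,u_j$ by
$$\frac1{n^{\underline j}}\sum_{i_1,\dots,i_j\text{ distinct}}Y_{u_1}^{(i_1)}\cdots Y_{u_j}^{(i_j)}.$$
The superscripts indicate the copies. The next lemma is a form of the Hoeffding decomposition [GB10].

**Lemma 1.** *Let $G$ be a circular complex Gaussian vector with $\mathbb E\,\overline{G_u}G_v=\kappa(u,v)$. If $T_\Phi$ is self-adjoint, then its outcome on $\rho^{\otimes n}$ has mean $\Phi(y)$ and variance at most $\mathbb E|\Phi(y+\sqrt{e/n}\,G)-\Phi(y)|^2$.*

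*Proof.* The replacement rule commutes with translation of the variables, so we may expand $\Phi$ in centered monomials. Products of centered operators are orthogonal unless they use the same set of copies. Two centered monomials of different degrees therefore give orthogonal operators. Two of the same degree $j$ give inner product $\operatorname{per}[\kappa(u_a,v_b)]/n^{\underline j}$.

By Wick's formula, the corresponding monomials in $G$ have the same inner products without the denominator. Now use $n^{\underline j}\ge(n/e)^j$ in each degree. ∎

### 3.2 Sampling a Young Diagram from Bosons

The group $O(n)$ acts on $n$ copies by the interferometers $a_j^{(i)}\mapsto\sum_{i'}O_{ii'}a_j^{(i')}$. It fixes $\sum_i\xi_k^{(i)}\xi_l^{(i)}$, so it commutes with $U^{\otimes n}$ for every Gaussian unitary $U$ without displacement. Let $\Pi_\lambda$ be its isotypic projectors. We use two standard facts.

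**Fact 1** ([KV78, HTW05])**.** For $n\ge2m$, the polynomials in the $mn$ creation operators decompose under $O(n)\times GL_m$ as
$$\bigoplus_\lambda E_\lambda\otimes\big(V_\lambda\otimes\operatorname{Sym}(\operatorname{Sym}^2\mathbb C^m)\big).$$
The sum is over partitions with at most $m$ rows. The $E_\lambda$ are distinct irreducible representations of $O(n)$, and $V_\lambda$ has character $s_\lambda$.

Taking the character at $z_j=\eta_j/(1+\eta_j)=(x_j-1)/(x_j+1)$ shows that every centered Gaussian state satisfies $\operatorname{tr}(\Pi_\lambda\rho^{\otimes n})=P_z(\lambda)$, with $P_z$ as in (1).

Next take $2m$ bosonic modes $b_k$ with vacuum $|0\rangle$. For complex symmetric matrices $Z,W$ of norm less than $1$, put
$$|Z\rangle=\exp\Big(\tfrac12\sum Z_{kl}b_k^\dagger b_l^\dagger\Big)|0\rangle,\qquad\langle W|=\langle0|\exp\Big(\tfrac12\sum W_{kl}b_kb_l\Big).$$
Both depend holomorphically on the matrix, and the adjoint of $|Z\rangle$ is $\langle\bar Z|$. For $n>4m$, let $\mu$ be the probability measure on these matrices with density proportional to
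$$\det(I-WW^\dagger)^{n/2-2m-1}.$$

**Fact 2** (coherent states; see [Per86, FK90])**.** The map sending $\psi$ to the function $W\mapsto\langle W|^{\otimes n}\psi$ is an isometry from the $O(n)$-invariant vectors into $L^2(\mu)$.

Indeed, the vectors $|Z\rangle^{\otimes n}$ span a dense subspace of the invariant vectors, by the first fundamental theorem for $O(n)$. Their kernel $\langle W|Z\rangle^n=\det(I-WZ)^{-n/2}$ is the reproducing kernel of the holomorphic functions in $L^2(\mu)$.

### 3.3 Two Random Matrices

For bosons, let $W\sim\mu$. For fermions, let $W$ be an antisymmetric $2m\times2m$ matrix whose entries above the diagonal are independent circular complex Gaussians of variance $e/n$. Below, $C_0$ is a sufficiently large absolute constant.

**Lemma 2.** *Assume $n\ge C_0m$ in the bosonic case.*

1. *For smooth real $F$, $\operatorname{Var}F(W)\le\frac Cn\mathbb E\|\nabla F\|_F^2$.*
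2. *$\|W\|\le C(\sqrt m+Y)/\sqrt n$ for some $Y\ge0$ with $\Pr(Y>y)\le e^{-y^2}$.*
3. *For bosons, $\mathbb E(1-\|W\|)^{-8}\le C$.*

This lemma is proved in Appendix A. Now define
$$D=|M^2-I|^{1/2},\qquad X=JW\Sigma,\qquad M_W=M+D^{1/2}XD^{1/2},\qquad R_0(w)=D(w-M)^{-1}.$$
We use the following contours, parametrized by $s$ at a fixed height $t$.

| | $w$ | range of $s$ | range of $t$ | $\tau$ | weight $\omega(s)$ |
|---|---|---|---|---|---|
| fermions | $\cos(s+it)$ | $[-\pi,\pi]$ | $t>0$ | $\sinh t$ | $1$ |
| bosons | $\cosh(s+it)$ | $\mathbb R$ | $0<t\le\pi/2$ | $\sin t$ | $(1+s^2)^{-1}$ |

**Lemma 3.** *On these contours, $\|R_0(w)\|\le1/\tau$, and $\int|R_0(w)_{kk}|^2\,\omega(s)\,ds\le C/\tau$ for every $k$.*

This lemma is proved in Appendix B. Since $\det(w-M_W)=\det(w-M)\det(I-XR_0(w))$, a contour with $\tau>\|W\|$ contains no eigenvalue of $M_W$.

For bosons, the case $t=\pi/2$ excludes eigenvalues on the imaginary axis. Moreover,
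$$M_W=(M\Sigma J+D^{1/2}JWJD^{1/2})\,J\Sigma$$
is a symmetric matrix times an antisymmetric one, so its spectrum is symmetric about $0$. Thus exactly $m$ eigenvalues $x_j(W)$ lie in the right half-plane. Because $\operatorname{Re}\cosh(s+it)\ge\cos t$, they satisfy
$$\operatorname{Re}x_j(W)\ge\sqrt{1-\|W\|^2}.\tag2$$
Symmetric holomorphic functions of these eigenvalues are holomorphic in $W$.

## 4 Proving Upper Bounds on Copy Complexity

All our upper bounds come from the following theorem.

**Theorem 2.** *Let $B(t)=A+A'e^{Kt}$, where $A\ge1$, $A'\ge0$ and $0\le K\le2\sqrt n$. Let $\varphi$ be real on $\mathbb R$ and satisfy the relevant condition below.*

*Fermions: $\varphi(\zeta)$ is an even polynomial of degree at most $n$ in $\cos\zeta$, and for all real $s,t$,*
$$|\varphi'(s+it)|\le B(|t|).\tag{3F}$$

*Bosons: $n\ge C_0m$, the function $\varphi$ is even and holomorphic on the strip $|t|<\pi/2$, and on this strip*
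$$|\varphi'(s+it)-\tanh(s+it)|\le\frac{B(|t|)}{(1+s^2)\cos t}.\tag{3B}$$

*Then there is an $n$-copy estimator which, on every Gaussian state, has mean $\sum_j\varphi(\theta_j)$ and variance at most*
$$C\,\frac mn\big(A^2+A'^2e^{CK\ell}\big).$$

Define $f$ by $f(\cos\zeta)=\varphi(\zeta)$ or $f(\cosh\zeta)=\varphi(\zeta)$. In the bosonic case $f$ is holomorphic on the right half-plane, because $\cosh$ maps the strip onto it and identifies only $\zeta$ with $-\zeta$. Put
$$F(W)=\tfrac12\operatorname{tr}f(M_W)\ \text{ (fermions)},\qquad F(W)=\sum_jf(x_j(W))\ \text{ (bosons)}.$$
Then $F(0)=\sum_j\varphi(\theta_j)$.

**Lemma 4.** *There is an $n$-copy estimator which, on every centered Gaussian state, has mean $F(0)$ and variance at most $\mathbb E|F(W)-F(0)|^2$. For bosons, equality holds.*

**Lemma 5.** *Let $r=\|W\|$. The derivative of $F$ at $W$, in any direction of unit Frobenius norm, has modulus at most $C\sqrt m\,B(\operatorname{arsinh}2r)$ for fermions, and at most $C\sqrt m\,B(\pi r)/(1-r)^2$ for bosons.*

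### 4.1 Proof of Theorem 2 Using Lemmas 4 and 5

Applying balanced beam splitters to two copies of a bosonic Gaussian state produces, at the difference port, a centered copy with the same covariance. This changes only constants, so assume that the state is centered.

The law of $W$ is invariant under multiplication by a phase, and $F$ is holomorphic. Hence $\mathbb EF(W)=F(0)$. Apply Lemma 2(1) to the real and imaginary parts of $F$. By Lemmas 4 and 5, the variance of the estimator is at most
$$C\frac mn\,\mathbb E\,B(\operatorname{arsinh}2r)^2\ \text{ (fermions)},\qquad C\frac mn\,\big(\mathbb E\,B(\pi r)^4\big)^{1/2}\ \text{ (bosons)}.$$
The bosonic bound also uses Cauchy–Schwarz and Lemma 2(3).

By Lemma 2(2), the argument of $B$ is at most $C\ell+CY/\sqrt n$ in both cases. For fermions this follows from $\operatorname{arsinh}2r\le\log(1+4r)$, and for bosons from $\sqrt{m/n}\le C\ell$. Finally $\mathbb Ee^{CKY/\sqrt n}\le C$, since $K\le2\sqrt n$. ∎

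### 4.2 Proof of Lemma 4

The estimators below are invariant under Gaussian unitaries without displacement. We may therefore compute with $\rho=\bigotimes_j\tau_{\eta_j}$.

Put $c_j=\sqrt{\eta_j}$ and $c_{m+j}=\sqrt{1\pm\eta_j}$, so that $2c_kc_{\bar k}=D_{kk}$. For diagonal $D_1,D_2$, the determinant $\det(w-M-D_1XD_2)$ depends on them only through $D_1D_2$. So $M_W$ has the same eigenvalues as
$$M+2\big(c_kW_{\bar kl}\,c_{\bar l}\big)_{k,l}\,\Sigma.\tag4$$

**Fermions.** Apply Lemma 1 to $Y_{kl}=2\xi_k\xi_l^\dagger-\delta_{kl}$ and $\Phi=\frac12\operatorname{tr}f$. The operator $T_\Phi$ is self-adjoint because $Y_{kl}^\dagger=Y_{lk}$. It is invariant because Gaussian unitaries conjugate the matrix $Y$. Wick's theorem for $\rho$ gives
$$\kappa(kl,k'l')=4c_k^2c_{\bar l}^2\,\big(\delta_{kk'}\delta_{ll'}-\delta_{k'\bar l}\,\delta_{l'\bar k}\big).$$
Thus $M+\sqrt{e/n}\,G$ has the law of (4), which proves the claim.

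**Bosons.** For a symmetric holomorphic function $\Phi$ on the unit polydisc, define $\widehat\Phi$ by the Schur expansion
$$\Phi(z)H(z)=\sum_\lambda\widehat\Phi(\lambda)\,d_\lambda s_\lambda(z).$$

> **Algorithm.** Measure $\{\Pi_\lambda\}$ on the $n$ copies. Output $\widehat\Phi(\lambda)$, where $\Phi(z)=\sum_jf\big(\frac{1+z_j}{1-z_j}\big)$.

The output is real, since $\Phi$ has real Taylor coefficients. Put
$$z_j(W)=\frac{x_j(W)-1}{x_j(W)+1},\qquad e_\lambda(W)=P_{z(W)}(\lambda),$$
where (1) is evaluated at complex points of the polydisc.

*Step 1: the functions $e_\lambda$ are orthogonal.* We claim that
$$\mathbb E\big[\overline{e_\lambda(W)}\,e_{\lambda'}(W)\big]=\delta_{\lambda\lambda'}P_z(\lambda).\tag5$$

Purify each thermal mode by two-mode squeezing. The purification is the vacuum of $2m$ modes $b_k$, in terms of which $\xi_k=c_{\bar k}b_k+c_kb_{\bar k}^\dagger$. Near $(W,Z)=(0,0)$, consider the holomorphic matrix
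$$M(W,Z)=2\,\frac{\langle W|\xi\xi^\dagger|Z\rangle}{\langle W|Z\rangle}\,\Sigma-I.$$
Let $z(W,Z)$ be obtained from its $m$ eigenvalues in the right half-plane by the map $x\mapsto(x-1)/(x+1)$.

The reduced state of the normalized vector $|Z\rangle$ on the original modes is a centered Gaussian state. So (1) gives, when $W=\bar Z$,
$$\frac{\langle W|^{\otimes n}(\Pi_\lambda\otimes I)|Z\rangle^{\otimes n}}{\langle W|Z\rangle^n}=P_{z(W,Z)}(\lambda).$$
A holomorphic function of $(W,Z)$ is determined by its values on $W=\bar Z$. The identity therefore holds on a full neighbourhood of $(0,0)$.

Set $Z=0$. Since $\langle W|0\rangle=1$ and $\langle W|b_k^\dagger b_l^\dagger|0\rangle=W_{kl}$, the matrix $M(W,0)$ is (4). By analytic continuation,
$$e_\lambda(W)=\langle W|^{\otimes n}(\Pi_\lambda\otimes I)|0\rangle^{\otimes n}\qquad(\|W\|<1).$$
The vectors $(\Pi_\lambda\otimes I)|0\rangle^{\otimes n}$ are orthogonal, with squared norms $P_z(\lambda)$. They are invariant under the joint action of $O(n)$ on the original and the purifying modes. Because $O(n)$ consists of real matrices, this is also its action on the modes $b_k$. Fact 2 now gives (5).

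*Step 2: expansion of $F$.* Call a symmetric holomorphic function $\Psi$ on the polydisc *good* if
$$\Psi(z(W))=\sum_\lambda\widehat\Psi(\lambda)e_\lambda(W)\quad\text{in }L^2(\mu).$$
By (5), goodness passes to limits that hold both locally uniformly in $z$ and in $L^2(\mu)$ after substituting $z=z(W)$. We show that $\Phi$ is good. In this step, bounds may depend on the state and on $f,m,n$.

For $0<u,v<1$, the function $\Phi(uz)H(vz)$ is holomorphic on a neighbourhood of the closed polydisc. Its Schur expansion, grouped by degree, converges uniformly there. Since $1/H(z(W))=e_\varnothing(W)$ lies in $L^2(\mu)$, the function $\Phi(uz)H(vz)/H(z)$ is good.

The eigenvalues $x_j(W)$ are bounded, so $z_j(W)$ stays away from $1$. Also $|1-vz|\ge|1-z|/2$ for $|z|\le1$. Thus $H(vz(W))$ is bounded uniformly in $v$ and $W$. Letting $v\to1$, dominated convergence shows that $\Phi(uz)$ is good.

By (3B), $|f(w)|\operatorname{Re}w$ is bounded on bounded subsets of the half-plane. With (2), this bounds $|\Phi(uz(W))|$, uniformly in $u$, by
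$$O\Big(\sum_j\frac1{1-|z_j(W)|^2}\Big)=O\big((1-\|W\|)^{-1/2}\big).$$
The right side is square integrable by Lemma 2(3). Letting $u\to1$ shows that $\Phi$ is good.

*Step 3: the moments.* We have $F=\sum_\lambda\widehat\Phi(\lambda)e_\lambda$ in $L^2(\mu)$. Phase invariance gives $\mathbb Ee_\lambda(W)=e_\lambda(0)=P_z(\lambda)$. Integrating the expansion, and applying Parseval's identity to it, we obtain
$$\sum_\lambda P_z(\lambda)\widehat\Phi(\lambda)=\mathbb EF(W)=F(0),\qquad\sum_\lambda P_z(\lambda)\widehat\Phi(\lambda)^2=\mathbb E|F(W)|^2.\qquad∎$$

### 4.3 Proof of Lemma 5

By continuity we may assume $r>0$. On a contour with $\tau>r$,
$$R(w):=D^{1/2}(w-M_W)^{-1}D^{1/2}=R_0(I-XR_0)^{-1}=R_0+R_0(I-XR_0)^{-1}XR_0.\tag6$$
Let $\tilde f$ be holomorphic inside the contour. Sum $\tilde f$ over the enclosed eigenvalues. The derivative of this sum in a direction $X'$ is $\operatorname{tr}(QX')$, where
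$$Q=\frac1{2\pi i}\oint\tilde f'(w)R(w)\,dw.$$

Suppose that $|\tilde f'(w)\,dw|\le\beta\,\omega(s)\,ds$ on the contour. The first term of (6) contributes a diagonal matrix, whose nonzero entries are $D_{kk}\tilde f'(M_{kk})$ for the enclosed $M_{kk}$. For the second term, take unit vectors $u,v$. Since $R_0$ is diagonal, Lemma 3 and Cauchy–Schwarz give $\int\|R_0^\dagger u\|\,\|R_0v\|\,\omega\,ds\le C/\tau$. Therefore
$$\|Q\|\le\max_k|D_{kk}\tilde f'(M_{kk})|+C\beta\,\frac{r/\tau}{1-r/\tau}.\tag7$$
Since $|\operatorname{tr}(QX')|\le\sqrt{2m}\,\|Q\|\,\|X'\|_F$, it remains to bound $\|Q\|$.

**Fermions.** Take $\tilde f=f$ and $\sinh t=2r$. This ellipse encloses all the eigenvalues. By (3F), the maximum in (7) is at most $B(0)$, and we may take $\beta=B(t)$.

**Bosons.** Write $f=\log+\tilde f$. We have $\prod_jx_j(W)^2=(-1)^m\det M_W$, so the derivative of $\sum_j\log x_j(W)$ is $-\frac12\operatorname{tr}(R(0)X')$. By Lemma 3 at $t=\pi/2$, $\|R(0)\|\le1/(1-r)$.

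For $\tilde f$, use the hyperbola with $\sin t=2r/(1+r)$, which encloses all the $x_j(W)$. Close it by the arcs $\cosh(s_0+it')$, $|t'|\le t$. Their contribution vanishes as $s_0\to\infty$, by (3B) and because $R(w)$ and $R_0(w)$ tend to $0$.

By (3B), the maximum in (7) is at most $B(0)$, and we may take $\beta=B(t)/\cos t$. Moreover $t\le\pi r$, $\cos t\ge(1-r)/2$ and $1-r/\tau=(1-r)/2$. Hence $\|Q\|\le CB(\pi r)/(1-r)^2$. ∎

## 5 Measuring $S_\alpha(\rho)$ for Integral $\alpha$

**Theorem 3.** *Let $\alpha\ge2$ be an integer, and let $n\ge C_\alpha m$ for a sufficiently large constant $C_\alpha$. For each type of particle, some estimator of $S_\alpha$ has mean squared error at most $Cm/n$ on every Gaussian state. For bosons it is unbiased.*

*Conversely, for every $\alpha>0$ and $n\ge1$, every estimator has error at least $c\sqrt{m/n}$ with probability greater than $1/3$ on some Gaussian state.*

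### 5.1 Achievability

**Bosons.** The polynomial $(x+1)^\alpha-(x-1)^\alpha$ has $\alpha-1$ zeros. Each is equidistant from $1$ and $-1$, so they have the form $iy_k$ with $y_k$ real. Thus $g$ extends holomorphically to the strip $|t|<\pi/2$, and with $w=\cosh\zeta$,
$$g'(\zeta)-\tanh\zeta=\frac{\sinh\zeta}{\alpha-1}\sum_k\frac{iy_k}{w(w-iy_k)}.$$
For large $|s|$ this is $O(e^{-|s|})$. For bounded $s$ it is $O(1/\cos t)$, because both factors in each denominator have modulus at least $\cos t$ and one of them has modulus at least $|y_k|/2$. So Theorem 2 applies to $\varphi=g$ with $A'=0$.

**Fermions.** The function $g$ is even, $\pi$-periodic, and holomorphic on a strip. Its Fourier coefficients are therefore $O(e^{-a|j|})$ for some $a=a(\alpha)>0$. Let $\varphi$ be its Fourier series truncated at frequency $K=\sqrt n$. This is an even polynomial in $\cos\zeta$, and
$$|\varphi'(s+it)|\le C\sum_{j\le K}je^{-aj/2}e^{j(|t|-a/2)}\le C+Ce^{-aK/2}e^{K|t|}.$$
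When $n\ge C_\alpha m$, the factor $e^{-aK}e^{CK\ell}$ in Theorem 2 is at most $1$. The variance is then $O(m/n)$. The bias is at most $Cme^{-a\sqrt n}=O(\sqrt{m/n})$, since $m\le n$.

### 5.2 Converse

Compare the states $\tau_\eta^{\otimes m}$ with $\eta=1/4$ and $\eta=1/4+c/\sqrt{mn}$. Their $n$ copies are classical product distributions with $mn$ factors, and corresponding factors have $\chi^2$-divergence $O(c^2/(mn))$. For small $c$ the total variation distance is at most $0.1$. Since $h_\alpha'>0$ on $[1/4,1/3]$, the entropies differ by $\Omega(\sqrt{m/n})$. Le Cam's two-point argument finishes the proof. ∎

## 6 von Neumann Entropy and Non-Integral $\alpha$

Define
$$\mathcal E_\alpha(m,n)=\sqrt{\frac mn}+m\left(\frac{\log(1+\sqrt{m/n})}{\log m}\right)^{2\alpha}.$$

**Theorem 4.** *Let $\alpha=1$, or let $\alpha>0$ be non-integral. Let $m\ge2$, with $n\ge1$ for fermions and $n\ge C_0m$ for bosons. Some estimator of $S_\alpha$ has root mean squared error at most $C\mathcal E_\alpha(m,n)$ on every Gaussian state. Every estimator has error at least $c\,\mathcal E_\alpha(m,n)$ with probability greater than $1/3$ on some Gaussian state.*

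**Corollary 1.** *For fermions, every $0<\gamma<1$, and all $m\ge m_0(\gamma)$,*
$$m^{1-C\sqrt\gamma}\le C(S_1,m,\gamma m)\le m^{1-c\sqrt\gamma}.$$

*Proof.* For fixed $0<b\le1$ and $n=\lfloor m^{1-b}\rfloor$, we have $\mathcal E_1(m,n)=(b^2/4+o(1))m$. Apply Theorem 4. ∎

### 6.1 Achievability

The following lemma is proved in Appendix C.

**Lemma 6.** *For each power of two $K\ge1$, there is an even entire function $g_K$, real on $\mathbb R$, with $\sup_{\mathbb R}|g-g_K|\le CK^{-2\alpha}$. It satisfies (3F) or (3B), as appropriate, with*
$$B(t)=C+CK^{1-2\alpha}e^{2Kt}.$$
*For fermions it is an even polynomial of degree at most $K$ in $\cos\zeta$.*

Let $K_*=c_0\log m/\ell$, where $c_0\le1/2$ is a small absolute constant. Bernoulli's inequality gives $\sqrt n\,\ell\ge\log(1+\sqrt m)\ge\frac12\log m$, so $K_*\le\sqrt n$.

For bosons, $K_*\ge1$ once $C_0$ is large. For fermions with $K_*<1$, we have $\mathcal E_\alpha\ge cm$, and the estimate $0$ suffices. In the remaining cases, let $K$ be the largest power of two that is at most $K_*$, and apply Theorem 2 to $g_K$.

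The bias is at most $CmK^{-2\alpha}$. For small $c_0$ the exponential factor in Theorem 2 is at most $m$. Since $K^2\le n$, the variance is at most
$$C\frac mn\big(1+K^{2-4\alpha}m\big)\le C\Big(\frac mn+m^2K^{-4\alpha}\Big).$$
This proves the upper bound.

### 6.2 Converse

The group $U(k)$ acts on $k$ modes by number-preserving Gaussian unitaries. Fix $p>0$, with $p\le1/4$ for fermions, and a number of copies $N$. For $\eta\in[0,2p]$, let
$$\bar\rho_\eta=\int_{U(k)}\big(U(\tau_\eta\otimes\tau_p^{\otimes(k-1)})U^\dagger\big)^{\otimes N}dU.$$

**Lemma 7.** *For every finite signed measure $\nu$ on $[0,2p]$,*
$$\Big\|\int\bar\rho_\eta\,d\nu\Big\|_1^2\le\sum_{j\ge0}\beta_j\Big(\int(\eta/p-1)^j\,d\nu\Big)^2,$$
*where $\beta_j=\big(\frac p{1+p}\big)^jN^{\overline j}/k^{\overline j}$ for bosons and $\beta_j=\big(\frac p{1-p}\big)^jN^{\underline j}/k^{\overline j}$ for fermions.*

*Proof.* The number-preserving Gaussian state with one-particle occupation matrix $Q$ is $\rho_Q=\Gamma(Z)/\operatorname{tr}\Gamma(Z)$, where $Z=Q(I\pm Q)^{-1}$. Here $\Gamma$ denotes second quantization. It is multiplicative, and $\operatorname{tr}\Gamma(Z)=\det(I\mp Z)^{\mp1}$. With $\sigma=\tau_p^{\otimes k}$, these formulas give
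$$\operatorname{tr}(\rho_Q\sigma^{-1}\rho_{Q'})=\det\Big(I\mp\frac{(Q-p)(Q'-p)}{p(1\pm p)}\Big)^{\mp1}.$$
For bosons the trace converges whenever $Q,Q'\le2p$, because $\big(\frac{2p}{1+2p}\big)^2<\frac p{1+p}$.

In our case $Q-p=(\eta-p)uu^\dagger$ and $Q'-p=(\eta'-p)vv^\dagger$, where $u,v$ are independent uniform unit vectors. The determinant equals $1\mp\frac{(\eta-p)(\eta'-p)}{p(1\pm p)}|\langle u,v\rangle|^2$. Take the $N$th power of the identity, expand, and use $\mathbb E|\langle u,v\rangle|^{2j}=j!/k^{\overline j}$. This gives
$$\operatorname{tr}\big(\bar\rho_\eta(\sigma^{\otimes N})^{-1}\bar\rho_{\eta'}\big)=\sum_j\beta_j(\eta/p-1)^j(\eta'/p-1)^j.$$
Integrate against $\nu\otimes\nu$. Finally, Cauchy–Schwarz gives $\|\Delta\|_1^2\le\operatorname{tr}(\Delta(\sigma^{\otimes N})^{-1}\Delta)$ for Hermitian $\Delta$. ∎

For non-integral $\alpha$, expansion at $0$ gives
$$h_\alpha(\eta)=q(\eta)+\frac{\eta^\alpha}{1-\alpha}+O(\eta^{\alpha'})\qquad(0\le\eta\le1/8).\tag8$$
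Here $q$ is a polynomial of degree at most $\lfloor\alpha\rfloor$ with $q(0)=0$, and $\alpha'=\min\{2\alpha,\lfloor\alpha\rfloor+1\}>\alpha$. The next lemma is proved in Appendix D.

**Lemma 8.** *Let $0<p\le1/16$, let $L\ge L_1(\alpha)$ be an integer, and put $\delta=p/L^2$. There are probability measures $\pi_0,\pi_1$ on $[0,2p]$ whose moments agree up to order $L$, and for which*
$$|\mathbb E_{\pi_0}h_\alpha-\mathbb E_{\pi_1}h_\alpha|\ge c\,\delta^\alpha.$$
*Under either measure, each moment of $\eta/\delta$ is bounded independently of $p$ and $L$.*

We now prove the lower bound in Theorem 4.

**Reductions.** By Theorem 3, we may assume that the second term of $\mathcal E_\alpha$ exceeds the first by any desired constant factor.

We may also assume that $m$ is large. For bounded $m$ the second term is $O(n^{-\alpha})$. In that case compare the vacuum with the state in which one mode has occupation $1/(10n)$. Their $n$ copies are within trace distance $0.1$, and their entropies differ by at least $cn^{-\alpha}$.

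**Two ensembles.** With a large constant $L_0$, put
$$N=2n,\quad k=\lceil m/2\rceil,\quad p=\tfrac1{16}\min\{1,k/N\},\quad\vartheta=\frac{2pN}k\le\frac18,\quad L=\Big\lceil\frac{L_0\log m}{\log(1/\vartheta)}\Big\rceil.$$
Since $\log(1/\vartheta)\le2\log m$, we have $L\ge L_0/2\ge L_1(\alpha)$. Checking the cases $N\ge k$ and $N<k$ separately shows that
$$\delta=p/L^2=\Theta\big((\ell/\log m)^2\big).$$

For $b\in\{0,1\}$, form a random Gaussian state as follows. Give $k-1$ modes occupation $p$. Draw the other $m-k+1\ge m/2$ occupations independently from $\pi_b$. Then apply a Haar-random element of $U(m)$. Let $\Omega_b$ be the average of the $N$th tensor power of this state.

Apply Lemma 7 to $\nu=\pi_0-\pi_1$. We have $\beta_j\le\vartheta^j$; for bosons this uses $N\ge k$. Hence
$$\Big\|\int\bar\rho_\eta\,d\nu\Big\|_1^2\le4\sum_{j>L}\vartheta^j\le\vartheta^L\le m^{-L_0}.$$

Now change the prior from $\pi_0$ to $\pi_1$ one mode at a time, conditioning on the other occupations. By invariance of Haar measure, we may first average over the copy of $U(k)$ that acts on this mode and on the $k-1$ background modes. The full state is therefore the image of $\bar\rho_\eta$ under a channel that does not depend on $\eta$. This channel appends the other modes and averages over $U(m)$. Summing over the modes gives
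$$\|\Omega_0-\Omega_1\|_1\le m^{1-L_0/2}\le0.01.\tag9$$

**A concentrated target.** Let $T=S_\alpha-\sum_jq(\eta_j)$ if $\alpha>1$ and $n\ge m$. Otherwise let $T=S_\alpha$. We may assume $L\ge\deg q$. By Lemma 8, the means of $T$ in the two ensembles then differ by some $\Lambda\ge cm\delta^\alpha$. In each ensemble the variance of $T$ is $o(\Lambda^2)$ as $m\to\infty$, for the following reasons.

- If $n<m$, the variance is at most $Cm$, while $\delta\ge c/\log^2m$.
- If $n\ge m$ and $\alpha\ne1$, then $|h_\alpha-q|\le C\eta^\alpha$ by (8), with $q=0$ when $\alpha<1$. So the variance is at most $Cm\delta^{2\alpha}$.
- If $n\ge m$ and $\alpha=1$, the variance is at most $Cm\delta^2\log^2(1/\delta)$. The first reduction gives $m\delta\ge\sqrt{m/n}\ge\sqrt\delta$, so $\log(1/\delta)\le2\log m$.

Thus $T$ is within $\Lambda/4$ of its mean with probability at least $0.99$. By (9), no $N$-copy estimator can estimate $T$ with error less than $\Lambda/4$ and success probability $0.65$ on all these states. When $T=S_\alpha$, this finishes the proof.

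**The polynomial part.** It remains to treat $\alpha>1$ and $n\ge m$. On the states above, apply Lemma 1 to $Y_{ij}=a_i^\dagger a_j$ and $\Phi=\operatorname{tr}q$. The resulting operator is invariant under $U(m)$. It is self-adjoint, being a direct sum of Hermitian matrices over the total particle number.

In the normal modes, $y=\operatorname{diag}(\eta_j)$, and $G$ has independent entries with variances $\eta_j(1\pm\eta_i)\le1$. The estimator is unbiased for $\sum_jq(\eta_j)$. By the Gaussian Poincaré inequality, its variance is at most
$$\frac Cn\,\mathbb E\big\|q'(y+\sqrt{e/n}\,G)\big\|_F^2\le C\frac mn.$$
Here we used $n\ge m$ and the boundedness of each moment of $\|G\|/\sqrt m$.

By the first reduction, this estimator has error less than $\Lambda/8$ with probability $0.99$. Suppose that $S_\alpha$ could be estimated to within $\Lambda/8$ with probability $2/3$ from $n$ further copies. Subtracting the two estimates would give the estimator of $T$ that we have just ruled out. This completes the proof of Theorem 4. ∎

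### 6.3 Bosons with Few Copies, and the Proof of Theorem 1

The restriction to $n=\Omega(m)$ for bosons is necessary.

**Proposition 1.** *For bosons, $C(S_\alpha,m,\varepsilon)\ge m-1$ for every $\alpha>0$ and every finite $\varepsilon$.*

*Proof.* Let $n\le m-2$, and choose $\eta$ with $h_\alpha(\eta)>2\varepsilon$. Apply Lemma 7 with $k=m$, $N=n$ and $p\ge\eta$. Since $n^{\overline j}/m^{\overline j}\le n^{\overline j}/(n+2)^{\overline j}$,
$$\|\bar\rho_0-\bar\rho_\eta\|_1^2\le\sum_{j\ge0}\frac{n(n+1)}{(n+j)(n+j+1)}\big(1-(1-\eta/p)^j\big)^2.$$
This tends to $0$ as $p\to\infty$, by dominated convergence. The entropies in the two ensembles differ by $h_\alpha(\eta)>2\varepsilon$. ∎

*Proof of Theorem 1.* For $n\ge m$ we have $\ell=\Theta(\sqrt{m/n})$, so
$$\mathcal E_\alpha(m,n)=\Theta\left(\sqrt{\frac mn}+m\Big(\frac m{n\log^2m}\Big)^\alpha\right).$$
The upper bounds follow from Theorems 3 and 4 and Chebyshev's inequality.

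Conversely, suppose that $n$ copies suffice. Theorem 3 gives $n\ge cm/\varepsilon^2$. It follows that $n\ge cm$ when $\varepsilon\le1$, and for bosons Proposition 1 gives this for every $\varepsilon$. After multiplying $n$ by a constant, we may therefore assume $n\ge C_0m$. For $\alpha\notin\{2,3,\dots\}$, Theorem 4 then supplies the remaining term. ∎

## A Proof of Lemma 2

For bosons, put $\nu_0=n/2-2m-1\ge n/4$. The density of $W$ is proportional to $e^{-\nu_0V}$, where
$$V(W)=-\log\det(I-WW^\dagger)=\sum_{j\ge1}\frac1j\operatorname{tr}(WW^\dagger)^j.$$
Every summand is convex, and the first is $\|W\|_F^2$. So for both types of particle, the density is $\exp(-\frac n{2e}\|W\|_F^2)$ times a log-concave function.

Such a measure satisfies the Poincaré inequality with constant $C/n$, and its $1$-Lipschitz functions have upper tails at most $e^{-cnr^2}$ about their means [BL76, Led01]. This proves (1).

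Apply the tail bound to the centered variables $\operatorname{Re}(u^\dagger Wv)$, with $u,v$ in a $1/4$-net of the unit sphere of $\mathbb C^{2m}$. A union bound gives $\Pr(\|W\|>r)\le e^{Cm-cnr^2}$, which proves (2).

For (3), let $\mathcal Z(\nu)=\int e^{-\nu V}$. The real dimension is $2m(2m+1)$, and $V(\sqrt u\,W)\le uV(W)$ for $0<u\le1$. Rescaling therefore gives $\mathcal Z(u\nu_0)\le u^{-m(2m+1)}\mathcal Z(\nu_0)$. Take $u=1-16/\nu_0$. Since $1-\|W\|\ge\frac12\det(I-WW^\dagger)$,
$$\mathbb E(1-\|W\|)^{-16}\le2^{16}\,\frac{\mathcal Z(\nu_0-16)}{\mathcal Z(\nu_0)}\le Ce^{Cm}.$$
Also $\Pr(\|W\|>1/2)\le e^{Cm-cn}$. Splitting at $\|W\|=1/2$ and applying Cauchy–Schwarz proves (3) when $C_0$ is large. ∎

## B Proof of Lemma 3

For real $x$, direct expansion gives
$$|\cos(s+it)-x|^2=(\cos s-x\cosh t)^2+(1-x^2)\sinh^2t,$$
$$|\cosh(s+it)-x|^2=(\cosh s-x\cos t)^2+(x^2-1)\sin^2t.$$
These prove $\|R_0\|\le1/\tau$. That bound also gives the fermionic integral estimate when $t\ge1$.

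For fermions with $t\le1$, use
$$\frac{\sin\theta}{\cos\zeta-\cos\theta}=\frac12\Big(\cot\frac{\zeta+\theta}2-\cot\frac{\zeta-\theta}2\Big),$$
periodicity, and $|\cot\frac{u+it}2|^2\le C/(u^2+t^2)$ for $|u|\le\pi$.

For bosons, the entries with $M_{kk}<0$ have modulus at most $1$. For the others, use
$$\frac{\sinh\theta}{\cosh\zeta-\cosh\theta}=\frac12\Big(\coth\frac{\zeta-\theta}2-\coth\frac{\zeta+\theta}2\Big)$$
and $|\coth\frac{u+it}2|^2\le C+C/(u^2+t^2)$. The weight $\omega$ is bounded and integrable, so the integral is at most $C/t\le C/\tau$. ∎

## C Proof of Lemma 6

**Smoothness of $g$.** The function $g$ is smooth outside a singular set, which is $\{0\}$ for bosons and $\pi\mathbb Z$ for fermions. For fermions it is $\pi$-periodic. For bosons, $g(\theta)-|\theta|$ is an analytic function of $e^{-|\theta|}$ near infinity, so its derivatives are $O(e^{-|\theta|})$.

Let $k=\lfloor2\alpha\rfloor+2$. For $\alpha\ne1$, near $0$ the function $g$ is analytic plus a remainder $O(|\theta|^{2\alpha})$. The remainder extends holomorphically, with the same bound, to the disc of radius $|\theta|/2$ about $\theta$. For $\alpha=1$, $g$ is analytic plus $-2\eta(\theta)\log|\theta|$, where $\eta(\theta)=\theta^2/4+O(\theta^4)$ is analytic. In both cases $|g^{(k)}(\theta)|\le C|\theta|^{2\alpha-k}$ near $0$.

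Put $\Delta_yg(\theta)=\sum_{j=0}^k(-1)^j\binom kjg(\theta-jy)$. We claim that
$$|\Delta_yg(\theta)|\le C|y|^{2\alpha}(1+|y|)^3\,\omega(\theta).\tag{10}$$

First let $|y|$ be small. If $\theta$ is at distance at least $2k|y|$ from the singular set, (10) follows from the bounds on $g^{(k)}$. Otherwise $g$ is within $O(|y|^{2\alpha})$ of a polynomial of degree less than $k$ on the relevant interval, and $\Delta_y$ annihilates that polynomial. For $\alpha=1$, this uses $\theta^2\log|\theta|=\theta^2\log|y|+O(y^2)$ when $|\theta|=O(|y|)$.

Next let $|y|$ be bounded below. For fermions $g$ is bounded. For bosons, the left side of (10) is $O(|y|^ke^{-|\theta|/2})=O(\omega(\theta))$ if $|\theta|\ge2k|y|$. Otherwise it is $O(|y|)=O(|y|^3\omega(\theta))$. This proves (10).

**The approximation.** We use Jackson's construction. Fix an even real Schwartz function $\phi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Put
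$$\psi(u)=\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{\phi(u/j)}j,\qquad g_K(\zeta)=\int g(v)\,K\psi(K(\zeta-v))\,dv.$$
Then $\int\psi=1$. By the Paley–Wiener theorem, $|\psi(u+iy)|\le C_je^{|y|}(1+|u|)^{-j}$ for every $j$. So $g_K$ is even and entire, of exponential type at most $K$.

For fermions, $g_K$ is a $\pi$-periodic cosine polynomial of degree at most $K$, and hence an even polynomial in $\cos\zeta$. In both cases, (10) gives
$$|g(\theta)-g_K(\theta)|=\Big|\int\Delta_{u/K}g(\theta)\,\phi(u)\,du\Big|\le CK^{-2\alpha}\omega(\theta).\tag{11}$$

**The derivative.** For bosons we restrict to $|t|\le\pi/2$. Let $\iota(s)=\operatorname{sgn}s$ for bosons, with $\operatorname{sgn}0=1$, and let $\iota=0$ for fermions. Since $|\tanh(s+it)-\operatorname{sgn}s|\le e^{-|s|}/\cos t$, it suffices to prove
$$|g_K'(s+it)-\iota(s)|\le C\big(1+K^{1-2\alpha}e^{2K|t|}\big)\omega(s).\tag{12}$$
The function $g$ is locally absolutely continuous, so
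$$g_K'(s+it)-\iota(s)=\int\big(g'(s-u/K)-\iota(s)\big)\psi(u+iKt)\,du.\tag{13}$$

If $\alpha=1/2$, then $g'$ is bounded and $|g'(s-v)-\iota(s)|\le C(1+v^2)\omega(s)$. So (13) gives (12).

Now let $\alpha\ne1/2$. We first check (12) for $K=1$. For fermions $g_1$ is constant. For bosons it follows from (13), because $(1+v^2)(g'(v)-\operatorname{sgn}v)$ is integrable and $\psi$ decays rapidly.

An entire function of exponential type $K'$ that is bounded by $A$ on $\mathbb R$ is bounded by $Ae^{K'|t|}$ everywhere [Boa54]. Using (11), apply this to $g_{K'}-g_{K'/2}$, multiplied by $16+\zeta^2$ in the bosonic case. Cauchy's estimate on discs of radius $1/K'$ then gives
$$|(g_{K'}-g_{K'/2})'(s+it)|\le CK'^{\,1-2\alpha}e^{K'|t|}\omega(s).$$

Sum over $K'=2,4,\dots,K$. For $\alpha<1/2$, the sum is at most $CK^{1-2\alpha}e^{K|t|}\omega(s)$. For $\alpha>1/2$, the terms with $K'|t|\le1$ contribute $O(\omega(s))$. The other terms contribute at most
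$$C|t|^{2\alpha-1}e^{K|t|}\omega(s)\le CK^{1-2\alpha}e^{2K|t|}\omega(s).$$
This proves (12). ∎

## D Proof of Lemma 8

Fix a nonzero even real Schwartz function $\chi$ whose Fourier transform is nonnegative and supported in $\{1<|y|<2\}$. Its integral is $0$, so we can scale it to make its positive and negative parts probability densities. Let $\pi_0$ and $\pi_1$ be their images under
$$u\mapsto\eta=2p\sin^2\frac u{2L}=\frac{\delta v^2}2,\qquad v=2L\sin\frac u{2L}.$$

Since $|v|\le|u|$, the moments of $\eta/\delta$ are bounded. For $j\le L$, the function $\eta^j$ of $u$ has frequencies in $[-1,1]$, so $\int\eta^j\chi\,du=0$. Thus the moments agree up to order $L$.

For non-integral $\alpha$ and $L\ge\alpha$, expansion (8) gives
$$\delta^{-\alpha}\int h_\alpha(\eta)\chi\,du=\frac{2^{-\alpha}}{1-\alpha}\int|v|^{2\alpha}\chi\,du+O(\delta^{\alpha'-\alpha}).$$
For $\alpha=1$, the expansion $h_1=-\eta\log\eta+\eta+O(\eta^2)$ gives
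$$\delta^{-1}\int h_1(\eta)\chi\,du=-\int v^2\log|v|\,\chi\,du+O(\delta).$$

Let $L\to\infty$. The error terms vanish uniformly in $p$, because $\delta\le L^{-2}$. By dominated convergence, the integrals on the right tend to the same integrals with $u$ in place of $v$.

Away from the origin, the Fourier transform of $|u|^{2\alpha}$ for non-integral $\alpha$ is a nonzero multiple of $|y|^{-2\alpha-1}$. That of $u^2\log|u|$ is a nonzero multiple of $|y|^{-3}$. Since $\hat\chi$ is nonnegative and not identically zero, the limits are nonzero. This gives the required gap for all $L\ge L_1(\alpha)$. ∎
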